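\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lin}{Lin}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Optimal communication lower bounds for high-dimensional convex optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that two machines minimizing the sum of their convex quadratic functions on $\R^d$ must exchange $\Omega(d\sqrt{\kappa}\log\frac1\eps)$ bits, where $\kappa$ is the condition number and $d$ exceeds a polynomial in $\kappa$ and $1/\eps$. The protocol may be randomized and its messages are arbitrary. We also show that in a network of diameter $\Delta$, a method with $T$ rounds of vector communication and $B$ bits of global scalar communication must satisfy $T/\Delta+B/d=\Omega(\sqrt\kappa\log\frac1\eps)$. Hence distributed low-dimensional subproblems cannot improve on accelerated methods in the worst case. Earlier lower bounds with the factor $\sqrt\kappa$ restricted the form of the messages.
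\end{abstract}

\section*{Introduction}

In distributed optimization the objective is a sum of functions stored on different machines, and the main cost is communication. For a smooth strongly convex sum with condition number $\kappa$, an accelerated gradient method exchanges $d$-dimensional vectors about $\sqrt\kappa\log\frac1\eps$ times.

Guminov, Gasnikov and Kuruzov \cite{GGK} suggested two further uses of the Sequential Subspace Optimization (SESOP) method \cite{NZ}. The first, acceleration without knowledge of the strong convexity constant, was recently shown to fail for SESOP itself \cite{KDG}. The second is distributed optimization. After the machines have exchanged a few search directions, they can minimize over their span by exchanging only scalars. In high dimension such subproblems are almost free, and the authors expected them to reduce the communication complexity substantially. We ask whether this device, or any other, can beat the accelerated method.

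The known lower bounds do not decide the question. Arjevani and Shamir \cite{AS} and Scaman et al.\ \cite{Scaman} obtain the factor $\sqrt\kappa$, but assume that machines build their vectors by prescribed operations within linear spans. The bounds for compressed communication \cite{HHY} make a similar assumption. For arbitrary messages, Tsitsiklis and Luo \cite{TL} proved in 1987 a bound of order $d\log\frac1\eps$ bits. Their protocol for Lipschitz functions uses $d^2$ bits up to logarithms, and they left this gap open. The bound of \cite{KA} for many machines is also nearly linear in $d$, with no polynomial dependence on $\kappa$. Quadratic bounds are known for exact solution of linear systems \cite{VWW}, where the condition number is not controlled. One obstacle to doing better is that the minimizer and the local gradients there form a short certificate, which every machine can check alone.

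In this paper we obtain Theorem~\ref{th:main}, which gives the factor $\sqrt\kappa$ with no assumption on the content of the messages. In sufficiently high dimension every protocol sends $\Omega(d\sqrt\kappa\log\frac1\eps)$ bits. Moreover, $d$ bits of scalar communication are worth at most a constant number of vector exchanges across the network, however many subproblems they are spent on. Corollary~\ref{cor} treats smooth convex and Lipschitz convex problems. It shows that $\Omega(d^{8/7})$ bits can be necessary at inverse polynomial accuracy, so the lower bound of Tsitsiklis and Luo is not tight.

Our hard problem is a linear version of pointer chasing \cite{NW}. The minimizer is a geometric series of vectors obtained by alternately applying two private rotations. Theorem~\ref{th:prop} shows that a conversation advances along this sequence by only a constant number of steps per $d$ bits. Its proof tests one past transcript against many independent continuations. That idea is familiar from cut-set bounds for caching \cite{MN}, and fixing a small part of a random object to neutralize earlier messages resembles presampling \cite{Unruh}.

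The last section discusses the limits of the result.

\section*{Preliminaries}

We study the problem
\[
f(x)=\sum_i f_i(x)\to\min_{x\in\R^d},
\]
where the convex function $f_i$ belongs to node $i$ of a connected graph of diameter $\Delta\geq1$. The problem is in the class $\mathcal F(\mu,L)$ if $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz, the minimizer satisfies $\|x^*\|\leq1$, and $\|\nabla f_i(0)\|\leq L$ for all $i$. We put
\[
\kappa=L/\mu,\qquad n=\lfloor d/2\rfloor,\qquad \beta=\lfloor n/100\rfloor,
\]
and assume $n\geq100$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_E$ for the orthogonal projector onto a subspace $E$. For subspaces $H,Y$ and $Y'=P_HY$,
\begin{equation}\label{eq:proj}
\|P_Y\theta\|\leq\|P_{Y'}\theta\|\qquad\forall\theta\in H,
\end{equation}
because $\langle y,\theta\rangle=\langle P_Hy,\theta\rangle$ and $\|P_Hy\|\leq\|y\|$.

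A random orthogonal map $U$ of $\R^n$ is \emph{uniform outside} a subspace $D$ if its restriction to $D$ is fixed and it is uniformly (Haar) distributed among the orthogonal maps with that restriction. We use a standard consequence of rotation invariance. If $u\perp D$ is a fixed unit vector, then $Uu$ is uniform on the unit sphere of $(UD)^\perp$, and, given $Uu$, the map $U$ is uniform outside $D+\Lin\{u\}$.

\section{Communication model}

Each node knows its function completely and may perform any measurable computation. In particular, it may evaluate conjugates and proximal maps. The nodes share a random string.

\begin{definition}
A protocol is a sequence of actions of two kinds. In a \emph{round}, all nodes simultaneously send binary strings to their neighbours. In an \emph{announcement}, one node writes one bit on a board which all nodes read immediately. The next action, its author and the message lengths are determined by the random string and the board. Finally, a designated node outputs $\hat x\in\R^d$.

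A $(T,S,B)$-protocol makes at most $T$ rounds, sends at most $S$ bits in all these rounds together, and makes at most $B$ announcements.
\end{definition}

Rounds carry the vectors. The board carries line searches, subspace searches, sketches and anything else, with no delay.

\subsection{Relationship with other models}

For two nodes and $T=0$ this is the model of \cite{TL}, with randomization added. Any $(T,S,B)$-protocol becomes a $(0,0,S+B)$-protocol when its messages are written on the board. For the analysis we use the following two-player model.

\begin{definition}
In a \emph{staged protocol}, two deterministic players hold inputs $U$ and $V$. A stage begins with a simultaneous exchange of two possibly empty strings, each depending on the sender's input and the earlier stages. It continues with at most $\beta$ single bits, sent interactively in any order. Lengths, speakers and ends of stages are determined by the preceding transcript. The transcript of the first $t$ stages is denoted by $\tau_t=\tau_t(U,V)$.
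\end{definition}

As for every two-player protocol, each set $\{(U,V):\tau_t=\pi\}$ is a Cartesian product. Thus independent inputs remain independent given $\tau_t$. This is the \emph{rectangle property}.

\begin{lemma}\label{lem:red}
Let nodes $a,b$ be at distance $\Delta$. Let $f_a$ depend only on $U$, let $f_b$ depend only on $V$, and let the other functions be fixed. Fix the random string of a $(T,S,B)$-protocol whose output can be encoded by $p$ bits. Then there is a staged protocol with at most $2+2T/\Delta+B/\beta$ stages and at most $S+B+p$ bits whose transcript determines the output.
\end{lemma}

\begin{proof}
Split the rounds into blocks of $\lceil\Delta/2\rceil$. We maintain that, at the start of a block, both players know the board and all earlier messages of $a$ and $b$. They can then compute all earlier messages of the other nodes.

Suppose that $r<\lceil\Delta/2\rceil$ rounds of the block have passed. By induction on $r$, the holder of $U$ can use the board to simulate every node at distance greater than $r$ from $b$. Likewise, the holder of $V$ can simulate every node at distance greater than $r$ from $a$. Since $2r<\Delta$, each node is simulated by at least one player, so each announcement can be sent as a single bit. At the end of the block the players simultaneously exchange the messages sent in it by $a$ and $b$.

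One final exchange transmits the output. There are at most $1+2T/\Delta$ exchanges. Start a stage at the beginning, at every exchange, and whenever the current stage contains $\beta$ single bits.
\end{proof}

\section{Random rotations}

From now on $U,V$ are independent uniform orthogonal maps of $\R^n$. Fix a unit vector $v_0$ and let
\[
v_1=Uv_0,\qquad v_2=Vv_1,\qquad v_3=Uv_2,\qquad\dots
\]
Each new vector is a function of one map and the earlier vectors. By induction, given $v_0,\dots,v_j$, the two maps are independent, and each is uniform outside the span of the vectors to which it has been applied.

Without communication, the next vector cannot be predicted.

\begin{lemma}\label{lem:blind}
Let $j\geq1$ and let $F$ be a subspace of dimension at most $p$ determined by $v_0,\dots,v_{j-1}$. Then $\E\|P_Fv_j\|^2\leq(j^2+2p)/n$.
\end{lemma}

\begin{proof}
We use induction on $j$ and may assume $j\leq\sqrt n$. Say $v_j=Uv_{j-1}$. Given the earlier vectors, $U$ is uniform outside $D=\Lin\{v_{j-3},v_{j-5},\dots\}$, and $\dim D\leq(j-1)/2$. With $u=v_{j-1}-P_Dv_{j-1}$,
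\[
\|P_Fv_j\|^2\leq\|P_{UD+F}v_j\|^2=\|P_Dv_{j-1}\|^2+\|P_{UD+F}Uu\|^2.
\]
By \eqref{eq:proj}, the last term has mean at most $p/(n-\dim D)\leq2p/n$. The preceding term vanishes for $j=1$. For $j>1$ its mean is at most $((j-1)^2+j-1)/n\leq j^2/n$ by the induction hypothesis.
\end{proof}

For subspaces $E,X,Y$ define
\[
\Lambda(E,X,Y)=P_{UE+Y}\,U\,(P_{E+X}-P_E).
\]
This operator measures how well $Y$ predicts the images of the new directions in $X$ when $U$ is already known on $E$.

\begin{lemma}\label{lem:exp}
Let $U$ be uniform outside $D$. Let $X_i,Y_i$, $1\leq i\leq m$, be fixed subspaces with $\dim X_i\leq h$ and $\dim Y_i\leq p$. Put $E_1=D$, $E_{i+1}=E_i+X_i$, and suppose $\dim E_{m+1}\leq n/2$. Then
\[
\Pr\left\{\|\Lambda(E_i,X_i,Y_i)\|_F^2>\tfrac14\ \text{ for all }i\leq m\right\}
\leq\left(2^{hp/2}e^{-n/32}\right)^m .
\]
\end{lemma}

\begin{proof}
Condition on the restriction of $U$ to $E_i$, which determines the first $i-1$ events. Let $\{u_l\}$ be an orthonormal basis of $E_{i+1}\cap E_i^\perp$. It has at most $h$ elements, and
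\[
\|\Lambda(E_i,X_i,Y_i)\|_F^2=\sum_l\|P_{UE_i+Y_i}Uu_l\|^2 .
\]
Reveal the images one at a time. Given the earlier ones, $\theta=Uu_l$ is uniform on the unit sphere of a subspace $H\perp UE_i$ of dimension $n'\geq n/2$. By \eqref{eq:proj}, the $l$-th term is at most $\|P_{Y'}\theta\|^2$, where $Y'=P_HY_i$.

Let $\xi$ be a standard Gaussian vector in $H$. Its norm and direction are independent and $\E\|\xi\|^2=n'$, so Jensen's inequality gives
\[
\E\exp\left(\tfrac{n'}4\|P_{Y'}\theta\|^2\right)\leq\E\exp\left(\tfrac14\|P_{Y'}\xi\|^2\right)\leq2^{p/2}.
\]
Hence the conditional mean of $\exp(\frac n8\|\Lambda(E_i,X_i,Y_i)\|_F^2)$ is at most $2^{hp/2}$. Apply Markov's inequality and multiply over $i$.
\end{proof}

\section{Predictable subspaces}

We measure what a transcript reveals about $v_j$ by how well it confines $v_j$ to a subspace of small dimension.

\begin{definition}
For a staged protocol and an integer $g$, let
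\[
A_j(t)=\max_F\ \E\|P_Fv_j\|^2,
\]
where $F$ ranges over subspaces of dimension at most $g$ determined by $\tau_t$ and $v_0,\dots,v_{j-1}$.
\end{definition}

The maximum is attained by the span of $g$ leading eigenvectors of $\E[v_jv_j^\top\mid\tau_t,v_0,\dots,v_{j-1}]$. Consequently, $A_j(t)$ also bounds $\E\|P_Fv_j\|^2$ for every random subspace of dimension at most $g$ that is conditionally independent of $v_j$ given $\tau_t,v_0,\dots,v_{j-1}$.

\begin{theorem}\label{th:prop}
Let a staged protocol send at most $s$ bits. Let $h\geq2$ be an integer, $m=\lceil40s/n\rceil+1$ and $g=(m+2)h$. If $100h^2g\leq n$, then
\[
A_j(t)\leq2^t\left(\tfrac34\right)^{j-1}+\frac jh\qquad\text{for }1\leq j\leq h,\ t\geq0 .
\]
\end{theorem}

\begin{proof}
Clearly $A_1(t)\leq1$, and Lemma~\ref{lem:blind} gives $A_j(0)\leq(h^2+2g)/n\leq1/h$. By induction on $j$ it is enough to prove
\begin{equation}\label{eq:rec}
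A_{j+1}(t)\leq\tfrac12A_j(t-1)+\tfrac12A_j(t)+\frac1h\qquad(1\leq j<h,\ t\geq1).
\end{equation}
In words, at most half of what is learned about $v_j$ during a stage can be passed on to $v_{j+1}$ in the same stage.

Assume $v_{j+1}=Uv_j$; the other case is symmetric. We condition on $v_0,\dots,v_{j-1}$ and remove this conditioning only at the end. Then $U$ and $V$ are independent, $U$ is uniform outside a subspace $D$ with $\dim D\leq h$, and $v_j$ is a function of $V$. Let $F(\tau_t,v_j)$ be a subspace attaining $A_{j+1}(t)$.

\emph{Step 1: repeating the stage.} Let $K=4mh$. For each $k\leq K$ draw the following \emph{samples}, independently of each other and of $(U,V)$:
\begin{itemize}
\item for every value $\pi$ of $\tau_{t-1}$, a map $V^k_\pi$ from the law of $V$ given $\tau_{t-1}=\pi$;
\item for every value $\pi'$ of $\tau_t$, vectors $z^{k,1}_{\pi'},\dots,z^{k,h}_{\pi'}$ from the law of $v_j$ given $\tau_t=\pi'$.
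\end{itemize}
Only the finitely many values of positive probability are considered. Now put $\pi=\tau_{t-1}(U,V)$ and define \emph{trial} $k$ by
\[
\pi_k=\tau_t(U,V^k_\pi),\qquad z^{k,l}=z^{k,l}_{\pi_k},\qquad F^{k,l}=F(\pi_k,z^{k,l})\qquad(l\leq h).
\]
By the rectangle property, $\pi_k$ extends $\pi$. We claim that:
\begin{enumerate}
\item[(a)] $(U,\pi_k,z^{k,l})$ has the same law as $(U,\tau_t,v_j)$;
\item[(b)] given $U,V$ and the samples of earlier trials, $z^{k,l}$ has the law of $v_j$ given $\tau_{t-1}=\pi$;
\item[(c)] given also $V^k_\pi$ and $z^{k,1},\dots,z^{k,l-1}$, it has the law of $v_j$ given $\tau_t=\pi_k$.
\end{enumerate}
Statement (c) holds by construction. By the rectangle property, the law of $V$ given a transcript does not change if we also condition on $U$. Apply this to $\tau_{t-1}$ and then to $\tau_t$. It follows that, under the conditioning in (b), the pair $(\pi_k,z^{k,l})$ has the law of $(\tau_t,v_j)$ given $U$ and $\tau_{t-1}=\pi$. This proves (a) and (b).

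Let
\[
X_k=\Lin\{z^{k,1},\dots,z^{k,h}\},\qquad Y_k=F^{k,1}+\dots+F^{k,h},
\]
so that $\dim X_k\leq h$ and $\dim Y_k\leq hg$. Starting with $E_1=D$, put $\Lambda_k=\Lambda(E_k,X_k,Y_k)$ and call trial $k$ \emph{exceptional} if $\|\Lambda_k\|_F^2>1/4$. Set $E_{k+1}=E_k+X_k$ if $k$ is one of the first $m$ exceptional trials, and $E_{k+1}=E_k$ otherwise. Finally, let
\[
E_{k,l}=E_k+\Lin\{z^{k,1},\dots,z^{k,l-1}\}.
\]
All the subspaces $E_k$ and $E_{k,l}$ have dimension at most $h+mh+h=g$.

\emph{Step 2: few trials are exceptional.} Fix all the samples; this does not change the law of $U$. Let $\sigma$ be the string with which the holder of $U$ opens stage $t$. It depends only on $U$ and $\pi$, so it is the same in all trials. The other opening string in trial $k$ is determined by $\pi$ and the sample $V^k_\pi$.

Thus $(X_k,Y_k)$ is determined by $(\pi,\sigma)$, the index $k$, and the at most $\beta$ single bits of that trial. The pair $(\pi,\sigma)$ takes at most $2^s$ values. So, if there are $m$ exceptional trials, the sequence of pairs $(X_k,Y_k)$ of the first $m$ of them belongs to a fixed list of at most $2^s(K2^\beta)^m$ sequences. Applying Lemma~\ref{lem:exp} to each sequence in the list, we get
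\[
\Pr\{\text{at least $m$ trials are exceptional}\}\leq2^s\left(K\,2^\beta\,2^{h^2g/2}e^{-n/32}\right)^m .
\]
Here $K\leq4g\leq2^{h^2g/2}$, both $\beta$ and $h^2g$ are at most $n/100$, and $e^{-n/32}\leq2^{-0.045n}$. The probability is therefore at most
\[
2^{s-mn/40}\leq2^{-n/40}\leq\frac1{4h}.
\]
Hence the expected fraction of exceptional trials is at most $\frac mK+\frac1{4h}=\frac1{2h}$.

\emph{Step 3: the other trials.} Suppose trial $k$ is not exceptional. Write
\[
z^{k,l}=P_{E_k}z^{k,l}+p_l+r_l,\qquad
p_l=(P_{E_{k,l}}-P_{E_k})z^{k,l},\qquad r_l=z^{k,l}-P_{E_{k,l}}z^{k,l}.
\]
The Gram--Schmidt residuals $r_1,\dots,r_h$ are pairwise orthogonal and have norm at most $1$. Hence $\sum_l\|\Lambda_kr_l\|^2\leq\|\Lambda_k\|_F^2\leq1/4$. Since $F^{k,l}\subseteq UE_k+Y_k$ and the range of $\Lambda_k$ is orthogonal to $UE_k$,
\begin{align*}
\|P_{F^{k,l}}Uz^{k,l}\|^2
&\leq\|P_{UE_k+Y_k}Uz^{k,l}\|^2
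=\|P_{E_k}z^{k,l}\|^2+\|\Lambda_k(p_l+r_l)\|^2\\
&\leq\|P_{E_k}z^{k,l}\|^2+\tfrac12\|p_l\|^2+2\|\Lambda_kr_l\|^2 .
\end{align*}
As $\|p_l\|^2=\|P_{E_{k,l}}z^{k,l}\|^2-\|P_{E_k}z^{k,l}\|^2$, averaging over $l$ gives
\begin{equation}\label{eq:trial}
\frac1h\sum_{l=1}^h\|P_{F^{k,l}}Uz^{k,l}\|^2
\leq\frac1h\sum_{l=1}^h\frac{\|P_{E_k}z^{k,l}\|^2+\|P_{E_{k,l}}z^{k,l}\|^2}2+\frac1{2h}.
\end{equation}
For an exceptional trial, \eqref{eq:trial} holds after adding $1$ to the right-hand side.

Average over $k$ and take full expectations. By (a), the left-hand side becomes $A_{j+1}(t)$. The subspace $E_k$ is determined by the variables conditioned on in (b), so $\E\|P_{E_k}z^{k,l}\|^2\leq A_j(t-1)$. Similarly, (c) and (a) give $\E\|P_{E_{k,l}}z^{k,l}\|^2\leq A_j(t)$. By Step 2, exceptional trials add at most $1/(2h)$. This proves \eqref{eq:rec}.
\end{proof}

\section{Strongly convex problems}

We now build a problem whose minimizer is correlated with $v_j$ for large $j$. Assume $d=2n$; for odd $d$ one adds an idle coordinate, with the term $\mu x_d^2/2$. Write $x=(x',x'')\in\R^n\times\R^n$ and put
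\[
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \lambda=\frac L{(1+q)^2},\qquad \rho=\sqrt{\frac{1-q^2}{20}} .
\]
Give two nodes $a,b$ at distance $\Delta$ the functions
\begin{equation}\label{eq:hard}
f_a(x)=\frac\lambda2\|x''-qUx'\|^2,\qquad f_b(x)=\frac\lambda2\|x'-qVx''-\rho v_0\|^2,
\end{equation}
and give all other nodes the zero function.

The map $W(x',x'')=(Vx'',Ux')$ is orthogonal. Let $w_j=W^j(v_0,0)$, which equals $(v_j,0)$ for even $j$ and $(0,v_j)$ for odd $j$. Then
\[
f(x)=\frac\lambda2\|(I-qW)x-\rho w_0\|^2,\qquad x^*=\rho\sum_{i\geq0}q^iw_i .
\]
The Hessian of $f$ has its spectrum in $[\lambda(1-q)^2,\lambda(1+q)^2]=[\mu,L]$. Both functions \eqref{eq:hard} are $L$-smooth and are minimized at $x^*$. So the problem belongs to $\mathcal F(\mu,L)$ whenever $\|x^*\|\leq1$.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $\kappa\geq C$, $0<\eps\leq1/C$ and $N=\sqrt\kappa\ln\frac1\eps$, and suppose that
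\[
d\geq\frac{CN^7}\eps,\qquad S\leq\frac{\eps d^2}{CN^6}.
\]
Let a $(T,S,B)$-protocol achieve $\|\hat x-x^*\|\leq\eps$ with probability at least $1/2$ on every problem in $\mathcal F(\mu,L)$ with quadratic $f_i$. Then
\[
\frac T\Delta+\frac Bd\geq\frac1C\sqrt\kappa\,\ln\frac1\eps .
\]
Without the restriction on $S$, every such protocol satisfies
\[
S+B\geq\frac1C\,d\sqrt\kappa\,\ln\frac1\eps .
\]
\end{theorem}

\begin{proof}
The second claim follows from the first by writing all messages on the board. For the first, suppose that $T/\Delta+B/d<N/C$. We will show that, for every value of the random string,
\begin{equation}\label{eq:fail}
\Pr_{U,V}\left\{\|x^*\|\leq1\ \text{ and }\ \|\hat x-x^*\|>\eps\right\}\geq0.6 .
\end{equation}
By Fubini's theorem, the protocol then fails with probability at least $0.6$ on some problem of the class, a contradiction. Throughout, $C$ is sufficiently large.

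Put
\[
\gamma=\eps^{1/6},\qquad J=\lfloor N/36\rfloor,\qquad h=\lceil2\cdot10^5J^2/\gamma^2\rceil,\qquad y=\sum_{j=J+1}^{2J}w_j .
\]
Since $\ln(1/q)\leq3/\sqrt\kappa$ and $J\geq N/72\geq\sqrt\kappa\geq1/(1-q)$, we have
\begin{equation}\label{eq:q}
q^{2J}\geq\gamma,\qquad\sum_{i\geq0}q^i\leq J,\qquad\sum_{i\geq0}iq^i\leq J^2,\qquad\frac1{5\sqrt J}\leq\rho\leq1 .
\end{equation}

We first show that the output is nearly orthogonal to $y$. Take an $\eps$-net of the unit ball, contained in the ball, with at most $(3/\eps)^d$ points. Let $\tilde x$ be its point nearest to $\hat x$. By Lemma~\ref{lem:red}, $\tilde x$ is determined by the transcript of a staged protocol with
\[
t\leq2+300N/C\leq J/4\ \text{ stages}\qquad\text{and}\qquad s\leq S+dN\ \text{ bits}.
\]
Theorem~\ref{th:prop} applies, because
\[
100h^2g=100(m+2)h^3=O\left(\left(\frac Sd+N\right)\frac{N^6}\eps\right)=O(d/C).
\]
For $J<j\leq2J$ it gives $A_j(t)\leq0.9^J+2J/h$. For large $\kappa$ we have $0.9^{J/2}\leq\gamma^2$, since $J\geq N/72$, and $0.9^{J/2}\leq1/(10^5J)$, since $J\geq\sqrt\kappa$. Thus $A_j(t)\leq2\gamma^2/(10^5J)$.

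Taking for $F$ the line spanned by the appropriate half of $\tilde x$, we get $\E\langle\tilde x,w_j\rangle^2\leq A_j(t)$. Therefore
\begin{equation}\label{eq:out}
\E|\langle\tilde x,y\rangle|\leq\frac{\gamma\sqrt J}{200}.
\end{equation}

Next we show that $x^*$ is correlated with $y$. Since $\langle w_i,w_j\rangle=\langle w_0,w_{|i-j|}\rangle$, Lemma~\ref{lem:blind} with $F=\Lin\{v_0\}$ gives
\[
\E|\langle w_i,w_j\rangle|\leq\frac{2|i-j|}{\sqrt n}\qquad(i\neq j).
\]
Together with \eqref{eq:q} and the assumption on $d$, this yields
\begin{equation}\label{eq:norms}
\E\|x^*\|^2\leq\frac1{20}\left(1+\frac{4J^2}{\sqrt n}\right)\leq\frac1{10},\qquad
\E\|y\|^2\leq J+\frac{2J^3}{\sqrt n}\leq2J .
\end{equation}
Write $\langle x^*,y\rangle=\rho\sum_{j=J+1}^{2J}q^j+\zeta$, where $\zeta$ collects the products $\langle w_i,w_j\rangle$ with $i\neq j$. By \eqref{eq:q}, the first term is at least $\gamma\sqrt J/5$, while
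\begin{equation}\label{eq:zeta}
\E|\zeta|\leq J\sum_{i\geq0}q^i\,\frac{2(i+2J)}{\sqrt n}\leq\frac{6J^3}{\sqrt n}\leq\frac{\gamma\sqrt J}{200}.
\end{equation}

Apply Markov's inequality to \eqref{eq:out}--\eqref{eq:zeta}. With probability at least $0.6$ we have simultaneously
\[
\|x^*\|\leq1,\qquad\|y\|\leq5\sqrt J,\qquad|\langle\tilde x,y\rangle|\leq\frac{\gamma\sqrt J}{20},\qquad|\zeta|\leq\frac{\gamma\sqrt J}{20}.
\]
On this event
\[
\|x^*-\tilde x\|\geq\frac{\langle x^*-\tilde x,y\rangle}{\|y\|}\geq\frac\gamma{50}>3\eps .
\]
If $\|x^*\|\leq1$ and $\|\hat x-x^*\|\leq\eps$, then some point of the net lies within $2\eps$ of $\hat x$, and so $\|\tilde x-x^*\|\leq3\eps$. Hence $\|\hat x-x^*\|>\eps$ on the event, which proves \eqref{eq:fail}.
\end{proof}

Known methods attain both ends of this trade-off. Nesterov's method on a spanning tree uses $O(\Delta\sqrt\kappa\ln\frac\kappa\eps)$ rounds and no board \cite{Scaman}. For the other end, fix the number of nodes. With an unbiased compressor of relative variance at most $1$, the ADIANA method \cite{ADIANA} contracts its expected potential by a factor $1-\Omega(\kappa^{-1/2})$ per iteration, and sends two compressed vectors per node. The compressor of \cite{QSGD} has this variance and uses $O(d)$ bits and one scale factor per vector. This gives $O(d\sqrt\kappa\ln\frac\kappa\eps)$ bits apart from the scale factors. For $\eps\leq1/\kappa$ both bounds match Theorem~\ref{th:main} up to a constant factor.

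The dual scheme proposed in \cite{GGK} needs smooth conjugates $f_i^*$, that is, strongly convex $f_i$. This does not affect the conclusion. Indeed,
\[
\lambda\|(I-qW)x\|^2=\lambda q\|x''-Ux'\|^2+\lambda q\|x'-Vx''\|^2+\mu\|x\|^2,
\]
so the same $f$ can be split with a share of $\mu\|x\|^2/2$ at every node and the affine part at $b$. Lemma~\ref{lem:red} and \eqref{eq:fail} still apply.

In particular, suppose that an iteration of a method consists of a constant number of rounds and of low-dimensional subproblems solved with at most $d/\Delta$ announced bits. Under the assumptions of Theorem~\ref{th:main}, the method needs $\Omega(\Delta\sqrt\kappa\ln\frac1\eps)$ iterations, however it chooses its subspaces.

\section{Convex problems}

The same instance gives lower bounds without strong convexity and without smoothness. Here accuracy is measured by the function value.

\begin{corollary}\label{cor}
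Consider problems with convex $f_i$ and a minimizer in the unit ball. Put $N=\sqrt{L/\delta}$ for the class in which $\nabla f$ is $L$-Lipschitz, and $N=M/\delta$ for the class in which every $f_i$ is $M$-Lipschitz. There is an absolute constant $C'$ such that, if $N\geq C'$ and $d\geq C'N^7$, every $(T,S,B)$-protocol achieving $f(\hat x)-\min f\leq\delta$ with probability at least $1/2$ on the class satisfies
\[
S+B\geq dN/C' .
\]
If also $S\leq d^2/(C'N^6)$, then $T/\Delta+B/d\geq N/C'$.
\end{corollary}

\begin{proof}
Let $\eps=1/C$. In the smooth case take $\mu=2\delta/\eps^2$. By strong convexity, accuracy $\delta$ on $\mathcal F(\mu,L)$ implies $\|\hat x-x^*\|\leq\eps$, and Theorem~\ref{th:main} applies.

In the Lipschitz case define $\kappa$ by $\sqrt\kappa+1=M\eps/\delta$, and replace \eqref{eq:hard} by the $M$-Lipschitz functions
\[
f_a(x)=\frac M2\|x''-qUx'\|,\qquad f_b(x)=\frac M2\|x'-qVx''-\rho v_0\| .
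\]
The sum vanishes at the same point $x^*$, and
\[
f(x)\geq\frac M2\|(I-qW)(x-x^*)\|\geq\frac M2(1-q)\|x-x^*\|=\frac\delta\eps\|x-x^*\| .
\]
The proof of \eqref{eq:fail} used only the formula for $x^*$ and the fact that $f_a$ depends on $U$ and $f_b$ on $V$. It therefore applies here too. In both cases $\sqrt\kappa\ln\frac1\eps$ is within absolute constant factors of $N$.
\end{proof}

Taking $N$ of order $d^{1/7}$ shows that $\Omega(d^{8/7})$ bits are needed for Lipschitz functions at accuracy $\delta/M$ of order $d^{-1/7}$. Hence no protocol for general convex functions can use only $d\,\mathrm{polylog}(dM/\delta)$ bits.

\section{Discussion}

In the worst case, subspace optimization saves at most a constant factor of communication, and the same is true of every other encoding. The hard problem has local Hessians of rank proportional to $d$. Our results say nothing against savings for problems with low-rank or sparse data, or against the practical benefits of SESOP reported in \cite{GGK}.

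Some condition on the dimension is necessary, since two nodes can always exchange their quadratic functions using $d^2$ bits up to logarithms. However, the condition $d\geq CN^7/\eps$ is probably far from optimal, and the constants are large. We do not know whether the bound holds for all $d$ above $\sqrt\kappa$. If it does, the nearly quadratic protocol of \cite{TL} is optimal at inverse polynomial accuracy.

Finally, only two nodes hold private data in our construction, so it does not determine how the total number of bits grows with the number of nodes. The bounds apply to the $\alpha$-weakly-quasi-convex problems of \cite{GGK}, which include the convex ones. Whether arbitrary protocols must pay an additional factor $1/\alpha$ there remains open.

\end{document}
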